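# On the Dimension of the Properly Efficient Values of Smooth Nonconvex Multiobjective Problems on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang showed that an efficient solution is properly efficient exactly when an associated penalty function is exact. We determine how small the set of such values can be when $l$ objectives of class $C^k$ are minimized over a compact polytope in $R^n$. For $k=\infty$, the efficient values have integer Hausdorff and box dimension, and the properly efficient values have positive measure in that dimension. For every $k$, we find all possible triples of Hausdorff dimensions of the values reached by log-sum-exp scalarization, the properly efficient values and the efficient values. For finite $k$, an efficient frontier of positive $(l-1)$-dimensional measure can have only countably many properly efficient values if and only if $n>k(l-1)$. All the extremal examples are discrete time control problems with a scalar control and a time-invariant stage cost.

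**Key words:** Multiobjective optimization, Proper efficiency, Exact penalization, Hausdorff dimension, Critical values

## 1. Introduction

We study the problem

$$\text{(MOP)}\qquad \min\ f(x)=(f_1(x),\dots,f_l(x))\quad\text{s.t.}\quad x\in X,$$

where $n\ge1$, $l\ge 2$, $X\subset R^n$ is a nonempty compact polytope, and $f$ is of class $C^k$ near $X$, with $k\in\{1,2,\dots,\infty\}$. We call this a *$C^k$ problem in $n$ variables*. No convexity or genericity is assumed. Vectors are ordered componentwise, $|\cdot|$ is the Euclidean norm, $e_1,\dots,e_l$ are the coordinate vectors, and $e=\sum_i e_i$. We write $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension.

In the next two definitions, $Y\subset R^l$ is nonempty and compact.

DEFINITION 1.1. A point $y\in Y$ is *efficient* if $y'\in Y$ and $y'\le y$ imply $y'=y$. It is *properly efficient* (Geoffrion [8]) if, for some $M>0$,

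$$\max_i\,(y_i-y_i')^+\le M\max_i\,(y_i'-y_i)^+\qquad\forall y'\in Y. \tag{1}$$

These points form the sets $E(Y)$ and $P(Y)$, respectively.

DEFINITION 1.2. The set $S(Y)$ consists of the points that minimize

$$h_{\kappa,w}(y)=\sum_{i=1}^l\exp(\kappa(y_i-w_i))$$

over $Y$ for some $\kappa>0$ and $w\in R^l$.

The function $\kappa^{-1}\ln h_{\kappa,w}$ is the log-sum-exp smoothing of $\max_i(y_i-w_i)$. For $Y=f(X)$ we write simply $S$, $P$ and $E$. These sets lie in the objective space, and $S\subset P\subset E$ by Lemma 2.1 below.

Benson and Morin [3] related proper efficiency to stability for convex problems. Huang and Yang [10, Theorems 3.1 and 3.2] removed convexity. They proved, for any $\lambda\in\operatorname{int}R^l_+$, that an efficient value $f(x^*)$ belongs to $P$ if and only if $x^*$ minimizes

$$\lambda\cdot f(x)+r\max_i\,(f_i(x)-f_i(x^*))^+ \tag{2}$$

over $X$ for some $r>0$. They also used log-sum-exp smoothing to produce locally properly efficient solutions, and they motivated their work by the remark that the properly efficient set tends to be "much smaller" than the efficient set. This raises the question of how much of the frontier the exact penalty (2) must cover, and how much of it the smoothing must reach.

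The known results do not answer this question. Properly efficient points are dense in the efficient set; see Arrow, Barankin and Blackwell [1] for convex sets and Henig [9] for nonconvex sets. For semialgebraic data density implies equality of dimensions, but in general it gives no lower bound on $\dim P$. The approach of Smale [14] yields stratifications of local Pareto sets for generic smooth objectives; see Lovison and Pecci [13]. For arbitrary frontiers, Engel, Mitsis, Pelekis and Reiher [5, Theorem 1.3] proved a sharp bound on the measure, which gives

$$\dim E\le l-1. \tag{3}$$

Exponential scalarizations were studied by Athan and Papalambros [2] and by Lin et al. [12]. The recovery theorem in [12] assumes regularity of the frontier itself.

We prove that $(a,b,c)=(\dim S,\dim P,\dim E)$ occurs for some $C^k$ problem in $n$ variables if and only if

$$0\le a\le b\le c\le\min\Big\{n,\ l-1,\ \lfloor a\rfloor+\frac{n-\lfloor a\rfloor}{k}\Big\}, \tag{4}$$

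where the fraction is $0$ for $k=\infty$. In particular, for every $C^\infty$ problem on a compact polytope the three dimensions are the same integer. This is not explained by a stratification, since such a frontier can have dimension one and be totally disconnected. For finite $k$ and $n>k(l-1)$, on the other hand, (2) may be exact at only countably many values of a frontier of positive area.

Section 2 contains preliminary lemmas. Section 3 proves lower bounds for $P$ and $S$ and combines them with the theorems of Federer and Yomdin on critical values. Section 4 constructs the matching examples within the control model of [10].

## 2. Scalarization and localization

LEMMA 2.1. *Let $Y\subset R^l$ be nonempty and compact.*

*(a) Let $y\in Y$ and $0<m_1\le m_2$. If for each $y'\in Y$ some $\lambda\in[m_1,m_2]^l$ satisfies $\lambda\cdot(y'-y)\ge0$, then (1) holds with $M=lm_2/m_1$. Moreover, $S(Y)\subset P(Y)\subset E(Y)$.*

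*(b) If $U$ is a neighbourhood of $y^*\in E(Y)$, then for large $\kappa$ all minimizers of $h_{\kappa,y^*}$ over $Y$ lie in $U$.*

*(c) If $B$ is compact and $B\subset Y\subset B+R^l_+$, then $S(Y)=S(B)$, $P(Y)=P(B)$ and $E(Y)=E(B)$.*

*Proof.* (a) The first claim follows from

$$m_1\max_i(y_i-y_i')^+\le\sum_i\lambda_i(y_i-y_i')^+\le\sum_i\lambda_i(y_i'-y_i)^+\le lm_2\max_i(y_i'-y_i)^+.$$

By the mean value theorem on the convex hull of $Y$, it applies to every minimizer of $h_{\kappa,w}$. Finally, (1) and $y'\le y$ force $y'=y$.

(b) A minimizer $y$ satisfies $h_{\kappa,y^*}(y)\le l$, so $y\le y^*+(\ln l/\kappa)e$. By efficiency, every cluster point of minimizers as $\kappa\to\infty$ equals $y^*$.

(c) We have $E(Y)\subset B$. Each of the three defining conditions, if it holds against a competitor $y'$, holds against every competitor $y''\ge y'$. □

For $x\in X$, let $T(x)$ be the direction space of the face of $X$ that has $x$ in its relative interior. It consists of the directions along which all constraints active at $x$ are constant. For integers $s\ge0$, put

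$$Z_s=\{x\in X:\ \operatorname{rank}\big(Df(x)|_{T(x)}\big)\le s\}.$$

An efficient value may have many preimages, with different tangent images. The next lemma finds a part of the frontier on which one family of directions serves for all values.

LEMMA 2.2. *Let $r\ge1$ and $E\not\subset f(Z_{r-1})$. Then there exist an $r$-dimensional subspace $V\subset R^n$, a coordinate projection $\pi:R^l\to R^r$, a compact set $X_0\subset X$, a number $\delta>0$ and an open set $U\subset R^l$ such that*

*(i) $x+v\in X$ whenever $x\in X_0$, $v\in V$ and $|v|\le\delta$;*

*(ii) $\pi Df(x):V\to R^r$ is invertible for every $x\in X_0$;*

*(iii) $\emptyset\ne E\cap U\subset f(X_0)$.*

*Proof.* Take $y^*\in E\setminus f(Z_{r-1})$. For each $\bar x\in X$ with $f(\bar x)=y^*$, choose $V\subset T(\bar x)$ and $\pi$ such that $\pi Df(\bar x):V\to R^r$ is invertible. The constraints active at $\bar x$ are constant along $V$, and the others have slack. Hence (i) and (ii) hold on a compact neighbourhood of $\bar x$ in $X$.

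The relative interiors of finitely many such neighbourhoods $X_0,\dots,X_p$ cover the fibre over $y^*$. By compactness of $X$, some open $W\ni y^*$ satisfies

$$E\cap W\subset f(X_0)\cup\dots\cup f(X_p).$$

Discard sets until this cover of the nonempty set $E\cap W$ is minimal, and renumber. Then $U=W\setminus\bigcup_{j\ge1}f(X_j)$ satisfies (iii). □

We use two published results. Let $G$ be a $C^k$ map from an open subset of $R^d$ to $R^l$, where $1\le k<\infty$. Let $0\le s<d$ and $Z=\{x:\operatorname{rank}DG(x)\le s\}$.

- Federer [7, Theorem 3.4.3] proved that $\mathcal H^{s+(d-s)/k}(G(Z))=0$.
- Yomdin [16] (see also [17]) proved that $G(Z\cap K)$ has upper box dimension at most $s+(d-s)/k$ for every compact subset $K$ of the domain.

LEMMA 2.3. *Let $k<\infty$. For $0\le s\le n$, the upper box dimension of $f(Z_s)$ is at most $s+(n-s)/k$. For every $s\ge0$, we have $\mathcal H^t(f(Z_s))=0$ whenever $t>s$ and $t\ge s+(n-s)/k$.*

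*Proof.* Apply the two results to $f$ within the affine hull of each face of dimension $d>s$. A face of dimension at most $s$ has an image of upper box dimension at most $s$, because $f$ is Lipschitz on $X$. □

## 3. Lower bounds for the properly efficient values

Part (a) of the next theorem is proved by exact penalization of $r$ target values. Part (b) uses a contact set argument of the kind found in Jensen's lemma; see [4, Lemma A.3].

THEOREM 3.1. *Consider a $C^k$ problem with $E\not\subset f(Z_{r-1})$, where $r\ge1$. There is a coordinate projection $\pi:R^l\to R^r$ with the following properties.*

*(a) For some $M$, the image under $\pi$ of the set of values satisfying (1) with this $M$ has nonempty interior.*

*(b) If $k\ge2$, then $\mathcal H^r(\pi(S))>0$.*

*Proof.* Let $Y=f(X)$, and take $V,\pi,X_0,\delta,U$ from Lemma 2.2. By Lemma 2.1(b), we can fix $\kappa$ and $w$ such that all minimizers of $h_{\kappa,w}$ over $Y$ lie in $U$.

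(a) Let $y^0$ be one of these minimizers, and put $h(y)=h_{\kappa,w}(y)+\eta|y-y^0|^2$. For small $\eta>0$, the partial derivatives of $h$ on the convex hull of $Y$ lie in an interval $[2\varepsilon,L]$ with $\varepsilon>0$. The point $y^0$ is the unique minimizer of $h$ over $Y$. For $z\in R^r$, define

$$H_z(y)=h(y)+\varepsilon|\pi y-z|.$$

If $y$ minimizes $H_z$ over $Y$ and $y'\in Y\setminus\{y\}$, then for some $\xi\in[y,y']$,

$$0\le H_z(y')-H_z(y)\le\Big(\nabla h(\xi)+\varepsilon\frac{y'-y}{|y'-y|}\Big)\cdot(y'-y).$$

By Lemma 2.1(a), $y$ satisfies (1) with $M=l(L+\varepsilon)/\varepsilon$. It therefore suffices to show that, for $z$ near $\pi y^0$, every minimizer of $H_z$ satisfies $\pi y=z$.

If this fails, there are $z^\nu\to\pi y^0$ and minimizers $y^\nu$ of $H_{z^\nu}$ with $\pi y^\nu\ne z^\nu$. The functions $H_{z^\nu}$ converge uniformly to $H_{\pi y^0}$, whose unique minimizer over $Y$ is $y^0$. Hence $y^\nu\to y^0$. For large $\nu$ we have $y^\nu\in E\cap U$, so $y^\nu=f(x^\nu)$ with $x^\nu\in X_0$.

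By Lemma 2.2(i), the function $v\mapsto H_{z^\nu}(f(x^\nu+v))$ on $V$ has a local minimum at $0$. It is differentiable there, so

$$\nabla h(y^\nu)\cdot Df(x^\nu)v+\varepsilon\,u^\nu\cdot\pi Df(x^\nu)v=0\qquad\forall v\in V, \tag{5}$$

where $u^\nu=(\pi y^\nu-z^\nu)/|\pi y^\nu-z^\nu|$. Along a subsequence, $x^\nu\to x^0\in X_0$ and $u^\nu\to u$ with $|u|=1$. Since $f(x^0)=y^0$ minimizes $h$, we have $\nabla h(y^0)\cdot Df(x^0)v=0$ for $v\in V$. The limit of (5) now gives $u\cdot\pi Df(x^0)v=0$ for all $v\in V$, contrary to Lemma 2.2(ii).

(b) Let $F_i(x)=\exp(\kappa(f_i(x)-w_i))$. For $p\in R^r$, put

$$L_p(x)=e\cdot F(x)+p\cdot\pi F(x),\qquad \varphi(p)=\min_{x\in X}L_p(x).$$

If $|p|<1$, all coefficients of the $F_i$ are positive, so $L_p=h_{\kappa,w'}\circ f$ for some $w'$. By compactness, there is a ball $\Omega$ about $0$, of positive radius less than $1$, such that every minimizer $x$ of $L_p$ with $p\in\Omega$ has $f(x)\in S\cap U$. By Lemma 2.2(iii), we can choose a minimizer $x_p\in X_0$.

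Set $\zeta(p)=\pi F(x_p)$ and $J_p=\pi DF(x_p)|_V$. By Lemma 2.2(ii) and compactness, $\|J_p^{-1}\|\le C_1$ for all $p\in\Omega$. Given $p,p'\in\Omega$, let $d=p'-p$ and $v=-tJ_p^{-1}d$, where $0<t\le\delta/(2C_1)$. Then $x_p+v\in X$. The derivative of $L_p$ at $x_p$ vanishes on $V$, so Taylor's formula gives

$$\varphi(p')\le L_p(x_p+v)+d\cdot\pi F(x_p+v)\le\varphi(p)+d\cdot\zeta(p)-t|d|^2+C_2t^2|d|^2,$$

with $C_2>0$ independent of $p,p',t$. Fix $t$ so that also $C_2t\le1/2$. Adding the same inequality with $p$ and $p'$ interchanged, we obtain $d\cdot(\zeta(p)-\zeta(p'))\ge t|d|^2$. Thus

$$|\zeta(p)-\zeta(p')|\ge t|p-p'|.$$

Since $\zeta(p)$ is a Lipschitz function of $\pi f(x_p)$, the assignment $\pi f(x_p)\mapsto p$ is a well defined Lipschitz map from a subset of $\pi(S)$ onto $\Omega$. Hence $\mathcal H^r(\pi(S))>0$. □

THEOREM 3.2. *For a $C^k$ problem in $n$ variables, let $\sigma$ be the least integer $s\ge0$ with $E\subset f(Z_s)$. Then $\mathcal H^\sigma(P)>0$, and $\mathcal H^\sigma(S)>0$ if $k\ge2$. The upper box dimension of $E$ is at most $\sigma+(n-\sigma)/k$.*

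*Proof.* Since $Z_n=X$, we have $\sigma\le n$. For $\sigma=0$ the lower bounds hold because $S\neq\emptyset$. For $\sigma\ge1$ they follow from Theorem 3.1 with $r=\sigma$. The upper bound follows from Lemma 2.3. In the $C^\infty$ case we apply that lemma for every finite $k$. □

COROLLARY 3.1. *For a $C^\infty$ problem on a compact polytope, the Hausdorff and box dimensions of $S$, $P$ and $E$ all equal the integer $\sigma$, and $\mathcal H^\sigma(S)>0$. If $\sigma\ge1$, some $\sigma$ of the objectives take every value in a nonempty open subset of $R^\sigma$ at properly efficient solutions with a common constant $M$.*

*Proof.* Combine Theorems 3.1 and 3.2 with $S\subset P\subset E$. □

REMARK 3.1. The corollary concerns only $f(X)$, so it also holds when the feasible set is a $C^\infty$ image of a compact polytope, such as a closed ball. Three other extensions fail. Let $K\subset[0,1]$ be a Cantor set containing $0$, and let $\phi\ge0$ be a $C^\infty$ function with zero set $K$.

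- Compactness cannot be dropped. On $[0,1]\times R$, the map $f(x)=(x_1,-x_1)+\phi(x_1)\exp(x_2)(1,1)$ has the frontier $\{(t,-t):t\in K\}$, whose dimension need not be an integer.
- Efficiency cannot be replaced by weak efficiency. On $[0,1]$, the weakly efficient values of $f(x)=(x,\phi(x))$ form $K\times\{0\}$.
- Positive measure cannot be replaced by full measure. On $[0,1]$, every value of $f(x)=(x,-\int_0^x\phi)$ is efficient. Those with $x\in K\setminus\{0\}$ violate (1), and $K$ may have positive length.

## 4. Sharpness for multicriteria discrete time optimal control problems

The control model of [10, Section 4] has linear state equations and linear constraints on the controls and parameters. If its feasible set is nonempty and bounded and its data are of class $C^k$, eliminating the state turns it into a $C^k$ problem. We show that the bounds of Section 3 are attained by the special case

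$$\text{(MDOC)}\qquad\min\ \sum_{t=0}^{n-1}g(u(t))\quad\text{s.t.}\quad0\le u(t)\le1,\quad t=0,\dots,n-1,$$

with horizon $n$ and a stage cost $g:R\to R^l$ that depends on neither the time nor the state. The construction uses sets of subsums of a series, which go back to Kakeya [11], and smooth maps prescribed on a Cantor set, in the manner of Whitney [15].

DEFINITION 4.1. A nonempty compact set $A\subset R^l$ is *$k$-traceable* if some $C^k$ map $g:R\to R^l$ satisfies $A\subset g([0,1])\subset A+R^l_+$.

We first construct smooth functions that read binary digits. Let $\eta_\nu=2^{-\nu}/(\nu(\nu+1))$. Starting from $[0,1]$, remove at step $\nu\ge1$ an open interval of length $\eta_\nu$ from the middle of each remaining interval. This is possible because $\sum_\nu2^{\nu-1}\eta_\nu=1/2$. The intervals left after step $\nu$ are at distance at least $\eta_\nu$ from one another.

Mollification gives $C^\infty$ functions $D_\nu:R\to[0,1]$ that equal $0$ on the left intervals and $1$ on the right intervals created at step $\nu$, with

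$$|D_\nu^{(i)}|\le C_i\,\eta_\nu^{-i},\qquad i=0,1,2,\dots \tag{6}$$

For every $\omega\in\{0,1\}^{\mathbb N}$, some $u\in[0,1]$ satisfies $D_\nu(u)=\omega_\nu$ for all $\nu$.

LEMMA 4.1. *(a) If $k<\infty$ and $\sum_\nu2^{k\nu}\nu^{2k}|w_\nu|<\infty$, then $\{\sum_\nu\omega_\nu w_\nu:\omega\in\{0,1\}^{\mathbb N}\}$ is $k$-traceable.*

*(b) For $k\le\infty$, points and segments are $k$-traceable. So are translates and finite unions of $k$-traceable sets.*

*Proof.* For $D\in[0,1]$ and $w\in R^l$, put $\beta(D,w)=Dw+2|w|D(1-D)e$. Then $\beta(0,w)=0$ and $\beta(1,w)=w$. Moreover,

$$\beta(D,w)\ge0\ \text{ if }D\le\tfrac12,\qquad\beta(D,w)\ge w\ \text{ if }D\ge\tfrac12. \tag{7}$$

(a) By (6), the series $g(u)=\sum_\nu\beta(D_\nu(u),w_\nu)$ converges uniformly together with its first $k$ derivatives. Every subsum is a value of $g$ on $[0,1]$. By (7), every value of $g$ is at least some subsum.

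(b) Only the union of two sets needs an argument. Let $g_1,g_2$ trace them. Join $g_1(1)$ to $g_2(0)$ by the path $D\mapsto g_1(1)+\beta(D,g_2(0)-g_1(1))$. By (7), each point of this path is at least one of its endpoints. Reparametrize the three paths smoothly so that they are constant near their ends, and concatenate them. □

LEMMA 4.2. *Let $G_1,\dots,G_p$ be $k$-traceable. There is a $C^k$ stage cost for which (MDOC) with horizon $n$ has the following properties.*

*(a) For each $\Phi\in\{S,P,E\}$, the set $\Phi$ is covered by finitely many translates of sets $\Phi(G_{j_1})+\dots+\Phi(G_{j_n})$.*

*(b) For every $Q=G_{j_1}+\dots+G_{j_n}$, the set $E$ contains a translate of $E(Q)$, and $P$ contains a translate of $P(Q)$. If $Q\subset e^\perp$, then $S$ contains a translate of $Q$.*

*Proof.* Let all $G_j$ lie in the ball of radius $\rho$ about $0$. Put

$$o_j=(2n\rho+1)(n+1)^j(e_1-e_l),\qquad B=\bigcup_j(o_j+G_j).$$

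Let $g$ trace $B$. By Lemma 2.1(c), we may compute $S$, $P$ and $E$ for the $n$-fold sum $B_n=B+\dots+B$.

(a) Suppose that $y=\sum_t(o_{j_t}+y^t)\in\Phi(B_n)$, with $y^t\in G_{j_t}$. Then $y\in y-y^t+G_{j_t}\subset B_n$. Each of the three notions is invariant under translation and is inherited by compact subsets containing the point. Hence $y^t\in\Phi(G_{j_t})$.

(b) The set $B_n$ is a union of blocks, one for each vector $(n_1,\dots,n_p)$ that counts how often each $o_j+G_j$ is used. Different vectors give different integers $\sum_jn_j(n+1)^j$. By comparing coordinates $1$ and $l$, we get

$$\max_i\,(y'_i-y_i)\ge1\quad\text{for $y,y'$ in different blocks.} \tag{8}$$

One block is a translate of $Q$. By (8), a competitor from another block cannot dominate a point $y$ of this block, and it satisfies the inequality in (1) with $M=\operatorname{diam}B_n$. This proves the claims about $E$ and $P$.

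Now let $Q\subset e^\perp$ and $\kappa=\ln l$. Then $h_{\kappa,y}(y')\ge l=h_{\kappa,y}(y)$ for all $y'\in B_n$. Within the block this follows from convexity of the exponential function, and outside it from (8). □

We now choose the sets $G_j$. Fix an integer $s$ with $0\le s\le\min\{n,l-1\}$, and put

$$m=n-s,\qquad q=l-1-s,\qquad L_i=\{t(e_{q+i}-e_l):0\le t\le1\}\quad(1\le i\le s).$$

Let $0\le\theta_1\le\theta_2\le\theta_3\le\min\{q,m/k\}$. For $\tau=1,2,3$ and $1\le t\le m$ we define sets $A_{\tau,t}$. If $\theta_\tau=0$, let $A_{\tau,t}=\{0\}$. Otherwise $k<\infty$ and $m,q\ge1$. In that case, for $j\ge1$ let $i(j)\in\{1,\dots,q\}$ be congruent to $j$ modulo $q$, and put

$$\delta_j=2^{-j/\theta_\tau}j^{-4k},\qquad v_j=\delta_j(e_{i(j)}-\mu_je_l),\qquad \mu_j=\begin{cases}1,&\tau=1,\\ 1+1/j,&\tau=2,\\ 1/j,&\tau=3,\end{cases} \tag{9}$$

$$A_{\tau,t}=\Big\{\sum_{j\equiv t\ (\mathrm{mod}\ m)}\omega_jv_j:\ \omega_j\in\{0,1\}\Big\}.$$

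Thus $\mu_j$ is the trade-off rate of the $j$th digit. Finally, define the sum of $n$ sets

$$Q_\tau=A_{\tau,1}+\dots+A_{\tau,m}+L_1+\dots+L_s.$$

LEMMA 4.3. *(a) Each $A_{\tau,t}$ is $k$-traceable and has upper box dimension at most $\theta_\tau/m$.*

*(b) $\dim Q_\tau\ge s+\theta_\tau$.*

*(c) $Q_1\subset e^\perp$, $P(Q_2)=Q_2$ and $E(Q_3)=Q_3$.*

*(d) The sets $S(A_{2,t})$ and $P(A_{3,t})$ are countable.*

*Proof.* If $\theta_\tau=0$, then $Q_\tau$ is an $s$-dimensional parallelepiped in $e^\perp$, and the claims for this $\tau$ are immediate. Let $\theta=\theta_\tau>0$.

(a) The $\nu$th vector used in $A_{\tau,t}$ has norm $O(2^{-\nu m/\theta}\nu^{-4k})$. Since $m/\theta\ge k$, Lemma 4.1(a) applies. Fixing the first $\nu$ digits covers $A_{\tau,t}$ by $2^\nu$ balls of radius $O(2^{-\nu m/\theta})$, which gives the dimension bound.

(b) Since $\theta\le q$, we have $\delta_{j+\nu q}\le2^{-\nu}\delta_j\,j/(j+1)$ for $\nu\ge1$. Therefore

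$$\delta_j-\sum_{\nu\ge1}\delta_{j+\nu q}\ge\frac{\delta_j}{j+1}. \tag{10}$$

The projection of $Q_\tau$ to the first $l-1$ coordinates is $K\times[0,1]^s$, where $K=\{\sum_j\omega_j\delta_je_{i(j)}\}\subset R^q$. Give $K$ the distribution induced by independent fair digits. By (10), two points whose digits first differ at $j$ are at distance at least $\delta_j/(j+1)$. This quantity decreases in $j$, so a set of smaller diameter has measure at most $2^{-j}$.

As $\delta_j/(j+1)=2^{-j/\theta+O(\log j)}$, the mass distribution principle gives $\dim K\ge\theta$. Hence $\dim(K\times[0,1]^s)\ge\theta+s$; see [6, Chapters 4 and 7].

(c) Let $y,y'\in Q_\tau$ have digit sequences $\omega,\omega'$. For $i\le q$, put

$$\Delta_i=y_i'-y_i=\sum_{i(j)=i}(\omega_j'-\omega_j)\delta_j,\qquad\Gamma_i=\sum_{i(j)=i}(\omega_j'-\omega_j)\frac{\delta_j}{j}.$$

Suppose that the digits in class $i$ first differ at $j$. By (10), both sums are nonzero and have the sign of $\omega'_j-\omega_j$. Also $|\Gamma_i|\le2\delta_j/j\le4|\Delta_i|$. Thus $\Gamma_i=\gamma_i\Delta_i$ with $0<\gamma_i\le4$. If the digits in class $i$ agree, take $\gamma_i=1$.

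By (9), $\lambda\cdot(y'-y)=0$, where $\lambda_i=1$ for $i>q$ and, for $i\le q$,

$$\lambda_i=1\quad(\tau=1),\qquad\lambda_i=1+\gamma_i\quad(\tau=2),\qquad\lambda_i=\gamma_i\quad(\tau=3).$$

For $\tau=1$ this gives $Q_1\subset e^\perp$, since $0\in Q_1$. For $\tau=2$ we have $\lambda\in[1,5]^l$, so Lemma 2.1(a) applies. For $\tau=3$ all $\lambda_i$ are positive, so $y'\le y$ implies $y'=y$.

(d) Let $y\in A_{3,t}$ have $\omega_j=1$. The competitor $y-v_j$ gains $\delta_j$ in one coordinate and loses $\delta_j/j$ in another, so (1) requires $M\ge j$. Hence a point of $P(A_{3,t})$ has only finitely many nonzero digits.

Next let $y$ minimize $h_{\kappa,w}$ over $A_{2,t}$, and let $\lambda=\nabla h_{\kappa,w}(y)$. Taylor's formula gives $\lambda\cdot(y'-y)\ge-C|y'-y|^2$ on $A_{2,t}$. Changing the $j$th digit yields

$$(1-2\omega_j)\Big(\lambda_{i(j)}-\lambda_l-\frac{\lambda_l}{j}\Big)\ge-C'\delta_j,\qquad j\equiv t\pmod m.$$

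For each fixed $i$ and all large $j$, the number $\lambda_i-\lambda_l-\lambda_l/j$ has constant sign and absolute value at least $\lambda_l/j$. Since $\lambda_l>0$ and $j\delta_j\to0$, the digits with $j\equiv t\pmod m$ and $i(j)=i$ are eventually constant. There are only countably many such digit sequences. □

THEOREM 4.1. *Let $n\ge1$, $l\ge2$ and $1\le k\le\infty$. For real numbers $a,b,c$, the following are equivalent.*

*(i) Some $C^k$ problem with $l$ objectives on a compact polytope in $R^n$ has $(\dim S,\dim P,\dim E)=(a,b,c)$.*

*(ii) Some problem (MDOC) with horizon $n$ and a $C^k$ stage cost has these dimensions.*

*(iii) The inequalities (4) hold.*

*Proof.* Clearly (ii) implies (i).

Assume (i). Then $c\le l-1$ by (3), and $c\le n$ because $f$ is Lipschitz. For $k=1$ this proves (4). For $k\ge2$, Theorem 3.2 gives $\sigma\le\lfloor a\rfloor$ and $c\le\sigma+(n-\sigma)/k$. The last expression is nondecreasing in $\sigma$, so (4) holds.

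Assume (iii). Take $s=\lfloor a\rfloor$ and $(\theta_1,\theta_2,\theta_3)=(a-s,b-s,c-s)$. Apply Lemma 4.2 to the list of all $L_i$ and all $A_{\tau,t}$. Write $\Phi_1=S$, $\Phi_2=P$ and $\Phi_3=E$. By Lemmas 4.2(b) and 4.3(c), $\Phi_\tau$ contains a translate of $Q_\tau$. Thus $\dim\Phi_\tau\ge s+\theta_\tau$.

For the reverse inequality we use Lemma 4.2(a). If $m=0$, only segments occur, and $\dim\Phi_\tau\le s$. Let $m\ge1$. By Lemma 4.3, the set $\Phi_\tau(A_{\tau',t})$ is countable if $\tau'>\tau$, and it has upper box dimension at most $\theta_\tau/m$ if $\tau'\le\tau$.

Hence $\Phi_\tau$ is covered by countably many translates of sums of the following form: $d$ segments from the list $L_1,\dots,L_s$, with repetitions allowed, and $n-d$ bounded sets of upper box dimension at most $\theta_\tau/m$. Upper box dimension is subadditive under sums, and $\theta_\tau/m\le1$. Each such sum therefore has dimension at most

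$$\min\{d,s\}+(n-d)\frac{\theta_\tau}{m}\le s+\theta_\tau.$$

This proves (ii). □

In particular, the possible pairs $(b,c)=(\dim P,\dim E)$ are exactly those that satisfy (4) with $a=b$. The next theorem gives the threshold for frontiers of positive area.

THEOREM 4.2. *Let $1\le k<\infty$, and let $s$ be an integer with $0\le s\le l-2$. A $C^k$ problem in $n$ variables with*

$$\mathcal H^{l-1}(E)>0\quad\text{and}\quad\mathcal H^{s+1}(P)=0$$

*exists if and only if $n>s+k(l-1-s)$. In that case it can be chosen of the form (MDOC), with $P$ contained in countably many affine subspaces of dimension $s$.*

*Proof.* 'Necessity.' If $\mathcal H^{s+1}(P)=0$, then $\sigma\le s$ by Theorem 3.2, so $E\subset f(Z_s)$. If also $n\le s+k(l-1-s)$, Lemma 2.3 with $t=l-1$ gives $\mathcal H^{l-1}(E)=0$.

'Sufficiency.' Here $q\ge1$ and $m>kq$. Define $A_{3,t}$ and $Q_3$ as before, but with

$$\delta_j=2^{-\nu}(1+1/\nu),\qquad\nu=\lceil j/q\rceil.$$

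The $\nu$th vector used in $A_{3,t}$ has norm $O(2^{-\nu m/q})$, so $A_{3,t}$ is $k$-traceable by Lemma 4.1(a). We still have $\delta_j>\sum_{\nu\ge1}\delta_{j+\nu q}$. The sign argument in Lemma 4.3(c) therefore gives $E(Q_3)=Q_3$. The proof that $P(A_{3,t})$ is countable is unchanged.

The set $K$ is now the $q$th Cartesian power of

$$K_0=\Big\{\sum_\nu\omega_\nu2^{-\nu}(1+1/\nu):\ \omega_\nu\in\{0,1\}\Big\}.$$

Fixing $N$ digits gives $2^N$ subsets whose convex hulls are disjoint intervals of length greater than $2^{-N}$. The unions of these intervals decrease to $K_0$, so $K_0$ has length at least $1$. Thus $K\times[0,1]^s$ has positive Lebesgue measure, and $\mathcal H^{l-1}(Q_3)>0$.

Apply Lemma 4.2 to the sets $L_i$ and $A_{3,t}$. Then $E$ contains a translate of $Q_3$, while $P$ is covered by countably many translates of the span of $L_1,\dots,L_s$. □

REMARK 4.1. The case $s=0$ shows that a frontier of positive area on which (2) is exact at only countably many values exists precisely when $n>k(l-1)$. The case $s=l-2$ shows that positive area of $E$ always implies positive area of $P$ precisely when $k\ge n-l+2$.

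We close with an example showing that the frontier in Corollary 3.1 need not contain a manifold of dimension $\sigma$.

PROPOSITION 4.1. *There is a $C^\infty$ problem with three objectives on $[0,1]^2$ for which $E$ is totally disconnected and $\dim E=1$.*

*Proof.* Let $\rho_j=10^{-j^2}$ and $w_j(u)=(0,\,3\sin ju+1,\,3\sin ju-1)$. Define

$$f(u,v)=(u,-u,-u)+\sum_{j\ge1}\rho_j\big[D_j(v)w_j(u)+8D_j(v)(1-D_j(v))(0,1,1)\big].$$

By (6), $f$ is of class $C^\infty$. Rounding each $D_j(v)$ as in (7) shows that every value of $f$ is at least one of the attained values

$$y(u,\omega)=(u,-u,-u)+\sum_j\rho_j\omega_jw_j(u),\qquad u\in[0,1],\ \omega\in\{0,1\}^{\mathbb N}.$$

Since $y_1=u$ and $y_2-y_3=2\sum_j\rho_j\omega_j$, the continuous map $(u,\omega)\mapsto y(u,\omega)$ is injective. It is therefore a homeomorphism onto its image.

It follows that a connected subset of $E$ has the form $\{y(u,\omega):u\in J\}$, with $\omega$ fixed and $J$ an interval. If $J$ is nondegenerate, then for large $j$ it contains a point $u$ with $\sin ju=2\omega_j-1$. At that point, changing $\omega_j$ decreases both $y_2$ and $y_3$ and leaves $y_1$ unchanged. This contradicts efficiency, so $E$ is totally disconnected.

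For fixed $\omega$, the function $y_2+y_3$ is strictly decreasing in $u$, because $6\sum_jj\rho_j<2$. Hence, for each $u$, any $\omega$ minimizing $y_2(u,\omega)+y_3(u,\omega)$ gives an efficient value. So $E$ projects onto $[0,1]$, and $\dim E\ge1$. Finally, fixing the first $N$ digits covers $E$ by $O(2^N/\rho_N)$ sets of diameter $O(\rho_N)$, which gives $\dim E\le1$. □

## 5. Conclusions

For $C^k$ objectives on a compact polytope, the inequalities (4) are the only restrictions on the Hausdorff dimensions of the values reached by log-sum-exp scalarization, the values at which the Huang–Yang penalty is exact, and the whole frontier. For $C^\infty$ objectives these dimensions are the same integer. For finite $k$ the penalty can fail to be exact at all but countably many values of a frontier of positive area, and the least number of variables for which this happens is $k(l-1)+1$. Control problems with a scalar control and a time-invariant additive cost attain all of these bounds.

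## References

1. Arrow, K. J., Barankin, E. W. and Blackwell, D. (1953), Admissible points of convex sets, in *Contributions to the Theory of Games II*, Princeton University Press, Princeton, 87–91.
2. Athan, T. W. and Papalambros, P. Y. (1996), A note on weighted criteria methods for compromise solutions in multi-objective optimization, *Engineering Optimization* 27, 155–176.
3. Benson, H. P. and Morin, T. L. (1977), The vector maximization problem: proper efficiency and stability, *SIAM Journal on Applied Mathematics* 32, 64–72.
4. Crandall, M. G., Ishii, H. and Lions, P.-L. (1992), User's guide to viscosity solutions of second order partial differential equations, *Bulletin of the American Mathematical Society* 27, 1–67.
5. Engel, K., Mitsis, T., Pelekis, C. and Reiher, C. (2018), Projection inequalities for antichains, arXiv:1812.06496.
6. Falconer, K. (2003), *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed., Wiley, Chichester.
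7. Federer, H. (1969), *Geometric Measure Theory*, Springer, New York.
8. Geoffrion, A. M. (1968), Proper efficiency and the theory of vector maximization, *Journal of Mathematical Analysis and Applications* 22, 618–630.
9. Henig, M. I. (1982), Proper efficiency with respect to cones, *Journal of Optimization Theory and Applications* 36, 387–407.
10. Huang, X. X. and Yang, X. Q. (2002), On characterizations of proper efficiency for nonconvex multiobjective optimization, *Journal of Global Optimization* 23, 213–231.
11. Kakeya, S. (1914), On the partial sums of an infinite series, *Science Reports of the Tôhoku Imperial University* 3, 159–164.
12. Lin, X., Zhang, X., Yang, Z., Liu, F., Wang, Z. and Zhang, Q. (2024), Smooth Tchebycheff scalarization for multi-objective optimization, arXiv:2402.19078.
13. Lovison, A. and Pecci, F. (2014), Hierarchical stratification of Pareto sets, arXiv:1407.1755.
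14. Smale, S. (1973), Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in *Dynamical Systems*, Academic Press, New York, 531–544.
15. Whitney, H. (1935), A function not constant on a connected set of critical points, *Duke Mathematical Journal* 1, 514–517.
16. Yomdin, Y. (1983), The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen* 264, 495–515.
17. Yomdin, Y. and Comte, G. (2004), *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin.
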